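# Optimal lumped approximation of distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed delays can be approximated by stable finite-dimensional (lumped) systems in the norm of the convolution algebra, which is the peak-to-peak gain. We determine the behavior of the least error $E_n$ as the order $n$ grows. Let the kernel be scalar, piecewise smooth and of bounded support, and let its derivative of order $r-1$ be the first to jump at a positive time. If there is one such jump, of size $J$ at time $\vartheta$, as in a predictor, then $E_n\sim K_r|J|(\vartheta/\pi n)^r$, where $K_r$ is the Favard constant. For real kernels this is attained by real systems, and it cannot be improved by nonlinear or time-varying systems whose $n$ states depend continuously on the input. For any number of jumps, at commensurate times or not, and with complex coefficients allowed, $n^rE_n$ has a positive limit which depends only on the jumps. We bound this limit but have no closed form for it. For one jump, odd $r$ and a strictly proper plant, the Favard formula also gives the least closed-loop error achievable by a compensator of order $n$.

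## 1. Introduction

Distributed delays entered control theory with the work of Olbrot [1] and of Manitius and Olbrot [2] on stabilization and spectrum assignment. In its basic form, a distributed delay is the operator
$$y(t)=\int_0^{\vartheta}f(\tau)u(t-\tau)\,d\tau. \tag{1}$$
Its implementation is delicate. A quadrature rule may destabilize the loop [3], which led to filtered quadratures [4, 5] and to rational implementations [6, 7]. Lu, Di Loreto, Eberard and Simon [8], following [9], placed the problem in the graph topology of the convolution algebra. There the error is the $L^1$ distance between kernels. Using [9, 10], they showed that lumped systems approximate every distributed delay. This leaves open how many states a given accuracy costs.

More is known for other norms. Glover, Lam and Partington [11, 12] obtained the decay of the Hankel singular values of delay systems and showed that the same order of decay is achievable in $H_\infty$; see the survey [13]. Quadratic errors for a discrete-time delay are studied in [14, 15]. In $L^1$, the order of magnitude of the error can be derived from the Hankel bound and from polynomial approximation in the variable $e^{-t}$, and we do not claim it as new. To our knowledge, no asymptotic formula for the optimal $L^1$ error was known, even for the moving average. The poles are free, so the problem is not convex, and singular values do not give the answer in this norm.

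We prove such a formula for scalar kernels. With one delay it is explicit (Theorem 1). For example, the kernel $e^{\lambda t}$ on $[0,\vartheta]$, with $\lambda$ real, requires
$$(1+o(1))\,\frac{\vartheta e^{\lambda\vartheta}}{2\varepsilon}$$
states for an accuracy $\varepsilon\to0$. With arbitrary delays, and over the complex field as in [8], we prove that the normalized error converges to a limit determined by the jumps of the kernel (Theorem 2). This is a free-pole counterpart of the limit theorems of Bernstein and Nikol'skii for polynomials [16]. The main step compresses one good approximation of very high order into equally good approximations of lower orders, by cutting and reassembling its frequency response.

Section 2 introduces the kernels. Section 3 contains the construction, the lower bound and the two main theorems. Section 4 discusses nonlinear approximations and the frequency domain. Section 5 treats the closed loop.

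## 2. Convolution operators and delay kernels

### 2.1. Convolution algebra and lumped systems

Let $\mathscr A$ be the Banach algebra of complex measures on $[0,\infty)$ which are the sum of an integrable function and an absolutely summable series of Dirac masses. Its norm $\|\cdot\|$ is the total variation. We use the same symbol for measures and integrable functions on $\mathbb R$, and we put $\|u\|_+=\int_0^\infty|u|$. We write
$$\hat u(s)=\int u(t)e^{-st}dt,\qquad \tilde u(\omega)=\hat u(i\omega),\qquad D_\Omega u(t)=\Omega\,u(\Omega t).$$
The *spectrum* of $u$ is the support of $\tilde u$.

For real $n\ge0$, let $\mathscr Q_n$ be the set of causal kernels $g$ such that $\hat g$ is rational, strictly proper, stable and of degree at most $n$. Define
$$E_n(u)=\inf_{g\in\mathscr Q_n}\|u-g\|_+ .$$
A direct feedthrough term would only increase the error. Multiplication by $e^{zt}$ with $\operatorname{Re}z\le0$ maps $\mathscr Q_n$ into itself, and
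$$E_{n+m}(u+v)\le E_n(u)+E_m(v). \tag{2}$$

We need two standard facts. First,
$$\|u*D_\Omega w\|\to0\quad(\Omega\to\infty)\qquad\text{if }u,w\in L^1(\mathbb R),\ \textstyle\int w=0. \tag{3}$$
Second, let $\phi$ be a Schwartz function with compact spectrum $Z$. Let $\chi\in C_c^\infty(-\epsilon,\epsilon)$ be real and equal to $1$ near $0$. For every $P$, the function $\psi=\chi D_\Omega\phi$ differs from $D_\Omega\phi$ by $O(\Omega^{-P})$ in $L^1$ and in $L^\infty$, and
$$|\hat\psi(s)|\le C_P\,\Omega\, e^{\epsilon|\operatorname{Re}s|}\bigl(1+\operatorname{dist}(s,i\Omega Z)\bigr)^{-P}. \tag{4}$$
This follows from $2\pi\hat\psi(s)=\int\tilde\phi(\omega/\Omega)\hat\chi(s-i\omega)\,d\omega$ and the Paley–Wiener estimate for $\hat\chi$.

### 2.2. Delay kernels

**Definition 1.** Let $r\ge1$ be an integer. A kernel $f\in L^1(\mathbb R_+)$ belongs to $\mathscr D_r$ if, in the sense of distributions on $(0,\infty)$,
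$$f^{(r)}=\mu+h,\qquad \mu=\sum_jJ_j\delta_{\vartheta_j},$$
where the $\vartheta_j>0$ are distinct, $h$ is a function, and $|f|_r:=\|(1+t)^{3r}(\mu+h)\|<\infty$. We call $\mu$ the *jump measure*. We say that $f$ has *one delay* if $\mu=J\delta_\vartheta$ with $J\ne0$.

The kernel is recovered from this measure by
$$f(t)=\frac{(-1)^r}{(r-1)!}\int_{(t,\infty)}(\tau-t)^{r-1}\,(\mu+h)(d\tau), \tag{5}$$
since the two sides differ by an integrable polynomial.

The distributed delays of [8] have kernels which are exponential polynomials on an interval $[\vartheta_1,\vartheta_2]$ and vanish elsewhere. Every nonzero finite sum of such kernels lies in some $\mathscr D_r$ with $\mu\neq0$: take for $f^{(r-1)}$ the first derivative which jumps at a positive time. A single such kernel with $\vartheta_1=0$, as in (1), has one delay. So does a stable dead-time system $R(s)e^{-\vartheta s}$ with $R$ rational of relative degree $r$.

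## 3. Best approximation by lumped systems

### 3.1. A constructive approximation

The construction uses a damped Fourier series. This device is familiar from numerical Laplace inversion [17], and was used recently for pure delays in [14, 18].

**Lemma 1.** *Let $\vartheta,P>0$ and $c>\vartheta/\pi$. For large $\Omega$ there is a linear space $V_\Omega\subset\mathscr Q_{c\Omega}$ with the following property. If $\phi$ is a Schwartz function with spectrum in $[-1,1]$ and $\nu$ is a finite measure on $[-\vartheta,\vartheta]$, then some $g\in V_\Omega$ satisfies*
$$\|\nu*D_\Omega\phi-g\|_+\le C\,\Omega^{-P}\|\nu\|,$$
*with $C$ independent of $\nu$ and $\Omega$. If $\nu$ and $\phi$ are real, so is $g$.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)(\vartheta+\epsilon)<\pi c$, and put
$$T=\vartheta+\epsilon,\qquad s_l=\frac{-P\log\Omega+2\pi il}{T}\quad(l\in\mathbb Z). \tag{6}$$
Let $V_\Omega$ be spanned by the $e^{s_lt}$ with $|\operatorname{Im}s_l|\le(1+\epsilon)\Omega$. There are at most $c\Omega$ of them for large $\Omega$.

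The function $u=\nu*(\chi D_\Omega\phi)$ is smooth, is supported in $(-T,T)$, and differs from $\nu*D_\Omega\phi$ by $O(\Omega^{-P})\|\nu\|$. Poisson's formula, applied to $\Omega^{Pt/T}u(t)$, gives for $t\ge0$
$$\frac1T\sum_{l\in\mathbb Z}\hat u(s_l)e^{s_lt}=u(t)+\sum_{j\ge1}\Omega^{-Pj}u(t-jT).$$
The last sum has norm $O(\Omega^{-P})\|\nu\|$. Let $g$ collect the terms on the left which belong to $V_\Omega$. For the other terms, (4) gives, for every $P'$,
$$|\hat u(s_l)|\le C_{P'}\|\nu\|\,\Omega^{P+1}(|\operatorname{Im}s_l|-\Omega)^{-P'}.$$
Since $\|e^{s_lt}\|_+=T/(P\log\Omega)$, their total norm is also $O(\Omega^{-P})\|\nu\|$. ∎

Fix a real even Schwartz function $\kappa$ with spectrum in $[-1,1]$, such that $\tilde\kappa\ge0$ and $\tilde\kappa=1$ near $0$. Define $w_0$ by
$$\tilde w_0(\xi)=(1-\tilde\kappa(\xi))(i\xi)^{-r}.$$
Both $\tilde w_0$ and its derivative are in $L^2$, so $w_0\in L^1$. Also $\int w_0=0$.

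Suppose $f\in\mathscr D_r$ vanishes after $\vartheta$. Continue it to negative times by its Taylor polynomial of degree $r-1$ at $0^+$, multiplied by a fixed smooth cutoff. The extension $f^\circ$ is supported in $[-\vartheta,\vartheta]$, the difference $(f^\circ)^{(r)}-\mu$ is in $L^1$, and $\|f^\circ\|+\|(f^\circ)^{(r)}\|\le C(r,\vartheta)\|\mu+h\|$. Taking Fourier transforms shows that
$$f^\circ=f^\circ*D_\Omega\kappa+\Omega^{-r}(f^\circ)^{(r)}*D_\Omega w_0. \tag{7}$$

**Lemma 2.** *Every $f\in\mathscr D_r$ satisfies $E_n(f)\le C(r)\,|f|_r\,(n+1)^{-r}$. If $\mu=0$, then $E_n(f)=o(n^{-r})$. For real $f$, real approximations suffice.*

*Proof.* If $f$ vanishes after $1$, then (7) and Lemma 1, with $\Omega=n$ and $P=r+1$, give $E_n(f)\le C\|\mu+h\|(n+1)^{-r}$. For small $n$ we take $g=0$. By dilation, the bound is multiplied by $j^r$ if $f$ vanishes after $j$.

In general, let $\nu_j$ be the restriction of $\mu+h$ to $(j-1,j]$, and let $f_j$ be the kernel that (5) associates with it. We spend $\lfloor n/(2j^2)\rfloor$ states on $f_j$ and obtain
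$$E_n(f)\le C(n+1)^{-r}\sum_{j\ge1}(2j^3)^r\|\nu_j\|.$$
This is the first claim.

If $\mu=0$ and $f$ has bounded support, the last term of (7) is $o(\Omega^{-r})$ by (3), so $E_n(f)=o(n^{-r})$. The case of unbounded support follows by truncating $h$ and using (2) with the first claim. ∎

Call $w$ *admissible* if $w=w_0-v$, where $v$ is a real Schwartz function with spectrum in $[-1,1]$. The next lemma shows that the error near each jump can be given any admissible shape.

**Lemma 3.** *Let $f\in\mathscr D_r$ have its jump measure carried by $(0,\vartheta]$. Let $c>\vartheta/\pi$ and let $w$ be admissible. There are $g_\Omega\in\mathscr Q_{c\Omega}$, real if $f$ is real, such that*
$$\|f-g_\Omega-\Omega^{-r}\mu*D_\Omega w\|=o(\Omega^{-r}).$$

*Proof.* By Lemma 2, the part of $f$ generated through (5) by the restriction of $h$ to $(\vartheta,\infty)$ can be approximated within $o(\Omega^{-r})$ with $\epsilon\Omega$ states, for any $\epsilon>0$. So we may assume that $f$ vanishes after $\vartheta$. By (7) and (3),
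$$f^\circ=f^\circ*D_\Omega\kappa+\Omega^{-r}\mu*D_\Omega v+\Omega^{-r}\mu*D_\Omega w+o(\Omega^{-r}).$$
Lemma 1 with $P=r+1$ approximates the first two terms on $\mathbb R_+$ in the same space $V_\Omega$. Finally, the mass of $\mu*D_\Omega w$ on the negative axis tends to $0$. ∎

If $f$ vanishes after $\vartheta$, all the poles used are among the points (6). They are equally spaced on a vertical line and do not depend on the shape of the kernel.

The Favard constants are
$$K_r=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(r+1)}}{(2k+1)^{r+1}},\qquad K_1=\frac\pi2,\quad K_2=\frac{\pi^2}8 .$$
We use a classical result going back to Krein and Sz.-Nagy (see [19, Ch. V] and [20]): *there is a real $w_*\in L^1(\mathbb R)$ with $\|w_*\|=K_r$ and $\tilde w_*(\xi)=(i\xi)^{-r}$ for $|\xi|\ge1$.*

The function $w_0-w_*$ has spectrum in $[-1,1]$. It is an $L^1$ limit of real Schwartz functions with spectrum there: dilate it slightly, then multiply it by $\kappa(\epsilon t)/\kappa(0)$ with $\epsilon$ small. Hence admissible functions exist with norm arbitrarily close to $K_r$. Taking $\Omega=n/c$ in Lemma 3 and letting $c$ decrease to $\vartheta/\pi$, we get
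$$\limsup_{n\to\infty} n^rE_n(f)\le K_r\|\mu\|(\vartheta/\pi)^r\qquad\text{if $\mu$ is carried by }(0,\vartheta]. \tag{8}$$

### 3.2. Kernels with one delay

The lower bound comes from the theory of widths. The following spline inequality is due to Tikhomirov [21]. We include its short proof.

**Lemma 4.** *Let $\sigma$ be a compactly supported complex spline of degree $r$ and class $C^{r-1}$, with knots in $d\,\mathbb Z$. Then $\|\sigma\|_\infty\ge K_r(d/\pi)^r\|\sigma^{(r)}\|_\infty$.*

*Proof.* After multiplying by a constant and taking the real part, we may assume that $\sigma$ is real and that $\sigma^{(r)}=1=\|\sigma^{(r)}\|_\infty$ on some cell. Let $\mathcal E$ be the Euler spline: it is $2d$-periodic with mean zero, and $\mathcal E^{(r)}$ equals $\pm1$ on alternate cells, with $+1$ on the chosen cell. It takes alternately the values $\pm K_r(d/\pi)^r$ at points spaced by $d$.

Repeat $\sigma$ with a period $2md$ longer than its support. If the inequality failed, $\mathcal E-\sigma$ would change sign at least $2m$ times per period. By Rolle's theorem so would its $r$th derivative. This is impossible, since that derivative is constant on each of the $2m$ cells and zero on one of them. ∎

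**Lemma 5.** *Let $f\in\mathscr D_r$. For every $j$ and every $0<L\le\vartheta_j$,*
$$\liminf_{n\to\infty}n^rE_n(f)\ge K_r\,B\,(L/\pi)^r,\qquad B=|J_j|-\sum_{0<|\vartheta_l-\vartheta_j|<L}|J_l|. \tag{9}$$

*Proof.* We may assume $B>0$. Let $0<\eta<B$, and choose $m$ so that $h$ is within $\eta$ of a polynomial of degree less than $m$ in $L^1(0,2\vartheta_j)$. Put $d=L/(n+m+r+1)$. The splines of Lemma 4 supported in $[0,L]$ form a space of dimension $n+m+1$. Those orthogonal to all polynomials of degree less than $m$ form a subspace $Y$ of dimension at least $n+1$.

For $\sigma\in Y$, apply the input $u(t)=\sigma^{(r)}(L-t)$, which vanishes outside $[0,L]$. Integration by parts gives, for $t>0$,
$$(f*u)(L+t)=(-1)^r\int\sigma(\tau-t)\,(\mu+h)(d\tau). \tag{10}$$
Choose $t$ so that $|\sigma(\vartheta_j-t)|=\|\sigma\|_\infty$. The contribution of $h$ is at most $\eta\|\sigma\|_\infty$, so Lemma 4 yields
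$$|(f*u)(L+t)|\ge(B-\eta)K_r(d/\pi)^r\|u\|_\infty. \tag{11}$$

Let $g\in\mathscr Q_n$. The state of a minimal realization of $g$ at time $L$ is linear in $\sigma$ and has at most $n$ components. It therefore vanishes for some nonzero $\sigma\in Y$. Then $g*u=0$ after $L$, and (11) gives $\|f-g\|\ge(B-\eta)K_r(d/\pi)^r$. Let $n\to\infty$ and then $\eta\to0$. ∎

For one delay, (8) and (9) with $L=\vartheta$ coincide. This proves the first main result.

**Theorem 1.** *Let $f\in\mathscr D_r$ have one delay, with $\mu=J\delta_\vartheta$. Then*
$$E_n(f)\sim K_r\,|J|\left(\frac{\vartheta}{\pi n}\right)^r .$$
*If $f$ is real, the same formula holds for approximation by real systems.*

**Corollary 1.** *Let $\theta_\lambda$ be the elementary distributed delay of [8], with kernel $e^{\lambda t}$ on $[0,\vartheta]$. The least order of a lumped system within $\varepsilon$ of $\theta_\lambda$ in $\mathscr A$ is asymptotic to $\vartheta|e^{\lambda\vartheta}|/(2\varepsilon)$ as $\varepsilon\to0$.*

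### 3.3. Kernels with several delays

With several delays the jumps can share poles, and the two bounds no longer meet. We shall compare approximations of different orders directly.

For a lumped $g$ with poles $z_1,\dots,z_n$, counted with multiplicity, define the pole density
$$\rho_g(\omega)=\frac1\pi\sum_{k=1}^n\frac{|\operatorname{Re}z_k|}{|i\omega-z_k|^2},\qquad \int_{\mathbb R}\rho_g=n .$$
The next lemma says that a frequency band of $g$ costs only the mass of $\rho_g$ in that band, however large the order of $g$ is. The proof uses a Frostman shift [22] with a randomly chosen parameter.

**Lemma 6.** *Let $I$ be a bounded open interval containing $0$, let $\phi$ be a Schwartz function with spectrum $Z\subset I$, and let $\eta>0$. There is $\ell_0$ such that, for every $\ell\ge\ell_0$ and every lumped $g$, some $v\in\mathscr Q_m$ satisfies*
$$m\le(1+\eta)\int_{\ell I}\rho_g+\eta\ell,\qquad \sup_{t\ge0}|D_\ell\phi*g-v|\le\frac{\|g\|}{\ell}\left(1+\int\frac{\rho_g(\omega)}{1+\omega^2}\,d\omega\right).$$

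*Proof.* Assume $\|g\|=1$. All constants below are independent of $g$. Choose $\epsilon>0$ with $(1+\eta)\epsilon|I|\le2\pi\eta$, and a compact interval $I'\subset I$ whose interior contains $Z$ and $0$. Let $\psi=\chi D_\ell\phi$ be as in (4), and put
$$b_0(s)=\prod_k\frac{s-z_k}{s+\bar z_k},\qquad b(s)=e^{\epsilon s}b_0(s),\qquad G=b\,\hat g\,\hat\psi .$$
We have $|b|=1$ on the imaginary axis. In $\operatorname{Re}s\le0$, the maximum principle gives $|b_0\hat g|\le1$. Hence, in this half-plane,
$$|G(s)|\le C_P\,\ell\,(1+\operatorname{dist}(s,i\ell Z))^{-P},\qquad |b'(s)|\le\epsilon+2\pi\rho_g(\operatorname{Im}s). \tag{12}$$
The second bound follows from the product rule.

*Displacement of the poles.* For $\zeta$ in the annulus $W=\{\ell^{-4}\le|\zeta|\le2\ell^{-4}\}$, define
$$v_\zeta(t)=\frac1{2\pi}\int\frac{G(i\omega)}{b(i\omega)-\zeta}\,e^{i\omega t}d\omega .$$
For $\zeta=0$ the integral equals $\psi*g$. Since $\int|G(i\omega)|d\omega=O(\ell^2)$, we have $|v_\zeta-D_\ell\phi*g|=O(\ell^{-2})$ uniformly.

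The roots of $b=\zeta$ in the left half-plane satisfy $|\operatorname{Re}z|\le4\epsilon^{-1}\log\ell$. They are simple for all but countably many $\zeta$. For such $\zeta$ and $t\ge0$, the residue theorem gives
$$v_\zeta(t)=\sum_{b(z)=\zeta,\ \operatorname{Re}z<0}\frac{G(z)}{b'(z)}\,e^{zt}. \tag{13}$$
To justify this, close the contour by large rectangles whose horizontal sides have ordinates $y$ with $e^{i\epsilon y}=-\zeta/|\zeta|$. Since $b_0\to1$ at infinity, $|b-\zeta|\ge|\zeta|/2$ on the three added sides, and their contribution tends to zero by (12).

*Distant roots.* Let $\Sigma(\zeta)$ be the sum of $|G(z)/b'(z)|$ over the roots lying in $U=\{\operatorname{Re}s<0,\ \operatorname{Im}s\notin\ell I'\}$. On $U$, (12) gives $|G(s)|\le C\ell^{-10}(1+|s|)^{-4}$. The change of variables $\zeta=b(s)$, whose Jacobian is $|b'|^2$, yields
$$\iint_W\Sigma\le\iint_U|G|\,|b'|\le C\ell^{-10}\left(1+\int\frac{\rho_g(\omega)}{1+\omega^2}\,d\omega\right).$$
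The area of $W$ is $3\pi\ell^{-8}$. So we can fix $\zeta$, with simple roots, for which $\Sigma(\zeta)$ is at most $C\ell^{-2}$ times the last bracket. Let $v$ be the part of (13) with $\operatorname{Im}z\in\ell I'$. The error bound follows for large $\ell$.

*Number of roots kept.* Let $m$ be this number. Divide $b_\zeta=(b-\zeta)/(1-\bar\zeta b)$ by the $m$ corresponding Blaschke factors. The quotient has modulus at most $1$ in the left half-plane and modulus $1$ on the axis, so its logarithmic derivative on the axis is nonnegative. Therefore
$$\sum_{z\text{ kept}}\frac{2|\operatorname{Re}z|}{|i\omega-z|^2}\le|b_\zeta'(i\omega)|\le\frac{1+|\zeta|}{1-|\zeta|}\bigl(\epsilon+2\pi\rho_g(\omega)\bigr).$$
Integrate over $\ell I$. Each term on the left contributes $2\pi-O(\ell^{-1}\log\ell)$, which gives the bound on $m$. ∎

We now compress an approximation of order about $n$ to order about $N\ll n$. We extract equally spaced narrow bands of its frequency response and place them side by side. This operation can increase $L^1$ norms, and the spacing has to be tuned to the places where the error concentrates. Step 1 below is a variant of Herz's interpolation argument [23], and Step 2 is an elementary concentration-compactness decomposition [24].

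**Lemma 7.** *Let $\mu$ be a finite sum of atoms at points $\vartheta_j>0$, let $w\in L^1(\mathbb R)$, and put $F_n=\mu*D_nw$. For $0<c<c'$,*
$$\limsup_{N\to\infty}E_{c'N}(F_N)\le\liminf_{n\to\infty}E_{cn}(F_n).$$

*Proof.* Both sides are Lipschitz functions of $w\in L^1$, so we may assume that $w$ is a Schwartz function. Let $A$ be the right-hand side. The mass of $F_n$ on the negative axis tends to zero. Hence, along a sequence of integers $n$, there are $g_n\in\mathscr Q_{cn}$ such that
$$e_n=F_n-g_n\qquad\text{satisfies}\qquad\|e_n\|\to A.$$
In particular, $\|g_n\|$ is bounded. Fix $\eta\in(0,1)$, and fix $a>0$ such that $\|(1-e^{-at})F_N\|_+\le\eta$ for all $N\ge1$. The choices in Steps 1–3 do not depend on $N$.

*Step 1: the window.* Let $I$ be the open interval of length $1+\eta$ centered at $0$. Choose a Schwartz function $\phi$ with spectrum in $I$ and $\sum_k\tilde\phi(\xi-k)=1$. Then $2\pi\phi(0)=1$, and $\phi(2\pi l)=0$ for integers $l\neq0$. Thus the continuous periodic function
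$$\Lambda(x)=2\pi\sum_l|\phi(x+2\pi l)|$$
satisfies $\Lambda(0)=1$. For $\gamma>0$ and $|\xi|\le2\gamma$, put
$$w^{\gamma,\xi}(t)=\gamma\phi(\gamma t)\sum_k\tilde w(\xi+k\gamma)e^{ik\gamma t}. \tag{14}$$
By Poisson's formula, this is $2\pi\phi(\gamma t)$ times the $2\pi/\gamma$-periodization of $e^{-i\xi t}w(t)$. Consequently
$$\|w^{\gamma,\xi}-w\|\le\int|w(t)|\Bigl(|2\pi\phi(\gamma t)e^{-i\xi t}-1|+\Lambda(\gamma t)-2\pi|\phi(\gamma t)|\Bigr)dt .$$
By dominated convergence this tends to $0$ with $\gamma$, uniformly in $\xi$. Fix $\gamma_0\in(0,1)$ so small that it is at most $\eta$ for $\gamma\le\gamma_0$, and that $\Lambda\le1+\eta$ on $[-2\gamma_0,2\gamma_0]$.

*Step 2: decomposition of the error.* Divide $\mathbb R$ into cells of length $1/n$. Let $\alpha_{1,n}\ge\alpha_{2,n}\ge\cdots$ be the masses of $|e_n|$ on these cells. After passing to a subsequence, $\alpha_{l,n}\to\alpha_l$ for every $l$, with $\sum\alpha_l\le A$. Choose $R$ with $\sum_{l>R}\alpha_l<\eta/\max\Lambda$. Then choose $R_n\to\infty$ so slowly that $\sum_{R<l\le R_n}\alpha_{l,n}\le\eta/\max\Lambda$. Write
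$$e_n=e_n'+e_n''+e_n''',$$
where the terms are the restrictions to the cells of ranks $l\le R$, $R<l\le R_n$ and $l>R_n$.

Each cell carries mass $O(1/R_n)$ of $e_n'''$. For any Schwartz function $\varphi$, the function $D_n\varphi*e_n'''$ is therefore $o(n)$ in $L^\infty$ and $O(1)$ in $L^1$. Choosing $\tilde\varphi=1$ on $[-M,M]$ and using Plancherel's theorem, we get
$$\int_{|\omega|\le Mn}|\tilde e_n'''(\omega)|^2d\omega=o(n)\qquad\text{for every fixed }M. \tag{15}$$

*Step 3: the spacing.* Recall Bohr's theorem on almost periods: for every $\epsilon>0$, each sufficiently long interval contains an $\omega$ with $\max_j|e^{i\omega\vartheta_j}-1|<\epsilon$. Put $Q=\lceil2\pi/\gamma_0\rceil^R$. We can then choose $\lambda_n^0\sim\gamma_0n/(2Q)$ such that $e^{i\lambda_n^0\vartheta_j}\to1$ for all $j$.

By Dirichlet's theorem there is an integer $1\le p\le Q$ such that $p\lambda_n^0\tau$ is within $\gamma_0$ of $2\pi\mathbb Z$ when $\tau$ is the left end of any of the first $R$ cells. Along a further subsequence, $p$ is constant. For large $n$, the numbers $\lambda_n=p\lambda_n^0$ satisfy
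$$\frac{\lambda_n}{n}\to\gamma\in(0,\gamma_0/2],\qquad e^{i\lambda_n\vartheta_j}\to1,\qquad \Lambda(\lambda_n\tau)\le1+\eta\ \text{ on }\operatorname{supp}e_n'. \tag{16}$$

Let $\Phi_M(x)=\sum_k\beta_ke^{ikx}\ge0$ be the Fejér kernel, with $\beta_k=(1-|k|/M)_+$. Let $\Lambda_M$ be the corresponding Fejér mean of $\Lambda$, so that $\Lambda_M\le\max\Lambda$. Fix $M$ so large that $\Lambda_M\le\Lambda+\eta$, and that inserting the weights $\beta_k$ in (14) changes $w^{\gamma,\xi}$ by at most $\eta$ in norm for all $|\xi|\le2\gamma$.

*Step 4: the compression.* Let $N$ be large and put $\ell=\gamma N$. With $N$ fixed, we let $n\to\infty$. For $\omega_0\in[0,\lambda_n+\ell]$, set $\omega_k=\omega_0+k(\lambda_n+\ell)$ and
$$\mathcal Tu=\sum_{|k|<M}\beta_k\,e^{ik\ell t}\,\bigl(D_\ell\phi*(e^{-i\omega_kt}u)\bigr). \tag{17}$$
This is an integral operator with kernel
$$e^{-i\omega_0\tau}\,D_\ell\phi(t-\tau)\,\Phi_M\bigl(\ell(t-\tau)-\lambda_n\tau\bigr).$$
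The integral in $t$ of the modulus of this kernel is $\Lambda_M(\lambda_n\tau)$. By (16) and Step 2,
$$\|\mathcal Te_n'\|\le(1+2\eta)\|e_n\|,\qquad\|\mathcal Te_n''\|\le\eta. \tag{18}$$

Next, in $L^1$ and uniformly in $\omega_0$,
$$D_\ell\phi*\bigl(e^{-i\omega_kt}D_nw(t-\vartheta_j)\bigr)=e^{-i\omega_k\vartheta_j}\,\tilde w(\omega_k/n)\,D_\ell\phi(t-\vartheta_j)+o(1).$$
Write $\mu^\omega=e^{-i\omega t}\mu$. By the first two properties in (16), $\mathcal TF_n$ equals $\mu^{\omega_0}*D_Nw^\sharp+o(1)$, where $w^\sharp$ is (14) with $\xi=\omega_0/n$ and with the weights $\beta_k$ inserted. Hence
$$\|\mathcal TF_n-\mu^{\omega_0}*D_Nw\|\le2\eta\|\mu\|+o(1). \tag{19}$$

*Step 5: the offset.* Take $\omega_0$ uniformly distributed in $[0,\lambda_n+\ell]$. The ranges of the $\omega_k$ do not overlap. So for every function $Y\ge0$ and every $\omega$,
$$\mathbb E\sum_{|k|<M}Y(\omega+\omega_k)\le\frac1{\lambda_n}\int Y. \tag{20}$$
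Apply this to $|\tilde e_n'''|^2$ restricted to $[-Mn,Mn]$, an interval which contains all the bands used in (17) when $n$ is large. By (15) and Plancherel's theorem, $\mathbb E\|\mathcal Te_n'''\|_{L^2}^2\to0$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|e^{-at}\mathcal Te_n'''\|_+\to0.$$

Now apply Lemma 6, with $\eta/(2M)$ in place of $\eta$, to each $e^{-i\omega_kt}g_n$. The pole density of this kernel is $\rho_{g_n}(\cdot+\omega_k)$. Combining the resulting kernels as in (17), we obtain a lumped $v$ of order at most $(1+\eta)X+\eta N$, where
$$X=\sum_{|k|<M}\int_{\ell I}\rho_{g_n}(\omega+\omega_k)\,d\omega .$$
By (20), for large $n$,
$$\mathbb EX\le\frac{\ell|I|\,cn}{\lambda_n}\le(1+\eta)^2cN .$$
Again by (20), the bound that Lemma 6 gives for $\sup_{t\ge0}|\mathcal Tg_n-v|$ has expectation at most $C/N$, with $C$ independent of $n$ and $N$.

By Markov's inequality, $X\le(1+\eta)^3cN$ with probability at least $\eta/(1+\eta)$. For every large $N$, we can therefore choose $n$ large and then $\omega_0$ so that
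$$X\le(1+\eta)^3cN,\qquad\|e^{-at}(\mathcal Tg_n-v)\|_+\le\eta,\qquad\|e^{-at}\mathcal Te_n'''\|_+\le\eta. \tag{21}$$

*Step 6: conclusion.* From (18), (19) and (21),
$$\|e^{-at}(\mu^{\omega_0}*D_Nw-v)\|_+\le A+C\eta,$$
where $C$ now depends only on $\mu$ and $w$. By Bohr's theorem there is a real $y$, bounded in terms of $\mu$ and $\eta$ only, such that $\|\mu^{\omega_0-y}-\mu\|\le\eta$. For large $N$, the function
$$e^{iyt}(\mu^{\omega_0}*D_Nw)=\mu^{\omega_0-y}*(e^{iyt}D_Nw)$$
is within $C\eta$ of $F_N$. By the choice of $a$, the lumped kernel $e^{(iy-a)t}v$ is within $A+C\eta$ of $F_N$ on $\mathbb R_+$. Its order is at most $((1+\eta)^4c+\eta)N$, which is less than $c'N$ for small $\eta$. Let $\eta\to0$. ∎

**Theorem 2.** *For every $f\in\mathscr D_r$, with approximations taken over the complex field, the limit*
$$\Gamma_r(\mu)=\lim_{n\to\infty}n^rE_n(f)$$
*exists and is finite. It depends only on $r$ and on the jump measure $\mu$, it is positive if and only if $\mu\ne0$, and it satisfies the bounds (8) and (9).*

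*Proof.* Let $\overline\Gamma(f)$ and $\underline\Gamma(f)$ be the upper and lower limits. They are finite by Lemma 2. Let $\Gamma$ stand for either of them. By (2) and the monotonicity of $E_n$, for every $x>0$,
$$\Gamma(f_1)\le(1+x)^r\bigl(\Gamma(f_2)+x^{-r}\,\overline\Gamma(f_1-f_2)\bigr).$$
Minimizing over $x$ and exchanging $f_1$ and $f_2$, we get
$$\bigl|\Gamma(f_1)^{1/(r+1)}-\Gamma(f_2)^{1/(r+1)}\bigr|\le\overline\Gamma(f_1-f_2)^{1/(r+1)}.$$
By Lemma 2, both limits therefore depend only on $\mu$ and are continuous for $|\cdot|_r$. It suffices to prove that they agree when $\mu$ has finitely many atoms, all in some $(0,\vartheta]$.

Let $\beta>0$ and $0<\epsilon<\pi\beta/\vartheta$. Put $w=\epsilon^{-r}D_\epsilon w_0$ and $F_n=\mu*D_nw$. Lemma 3, applied to $w_0$ with $\Omega=\epsilon n$, shows that $E_{\beta n}(n^rf-F_n)\to0$. By (2) and Lemma 7,
$$\limsup_N N^rE_{(1+3\beta)N}(f)\le\limsup_NE_{(1+2\beta)N}(F_N)\le\liminf_nE_{(1+\beta)n}(F_n)\le\underline\Gamma(f).$$
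The first term equals $(1+3\beta)^{-r}\,\overline\Gamma(f)$. Letting $\beta\to0$ proves that the limit exists.

The limit is zero for $\mu=0$, by Lemma 2. If some $J_j\ne0$, then $B>0$ in (9) for small $L$, so the limit is positive. ∎

**Corollary 2.** *For every nonzero finite sum of distributed delays, with $r$ and $\mu$ as in Section 2.2, the least order of a complex lumped approximation with error at most $\varepsilon$ is asymptotic to $(\Gamma_r(\mu)/\varepsilon)^{1/r}$.*

For example, take the kernel $e^{\lambda t}$ on $[\vartheta_1,\vartheta_2]$, with $\lambda,\vartheta_1>0$. Then $r=1$, and the limit lies between $\frac{\vartheta_2}2(e^{\lambda\vartheta_2}-e^{\lambda\vartheta_1})$ and $\frac{\vartheta_2}2(e^{\lambda\vartheta_2}+e^{\lambda\vartheta_1})$.

## 4. Discussion on approximation

### 4.1. Nonlinear and time-varying approximations

Call *$n$-state system* a causal system, started from a fixed initial condition, with the following properties. Its output after any time $L$ is determined by a state $x(L)\in\mathbb R^n$ and by the input after $L$. The state $x(L)$ depends continuously, for the uniform norm, on the piecewise constant real input. This covers nonlinear time-varying differential equations with Lipschitz right-hand side, including those with linear sampling or resetting at prescribed times.

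The error of such a system, with output $y$, is the supremum of $|y(t)-(f*u)(t)|$ over $t\ge0$ and $\|u\|_\infty\le1$.

**Theorem 3.** *Let $f\in\mathscr D_r$ be real with one delay. The infimum of the error over all $n$-state systems is asymptotic to $K_r|J|(\vartheta/\pi n)^r$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound we use the antipodal argument of [25]. In the proof of Lemma 5, take $L=\vartheta$ and a real subspace of $Y$ of dimension $n+1$. By the Borsuk–Ulam theorem, its sphere $\|\sigma^{(r)}\|_\infty=1$ contains a point for which the inputs $u$ and $-u$ produce the same state $x(L)$. The two outputs then agree after $L$, while the exact outputs are opposite. One of the two errors is thus at least the right-hand side of (11). ∎

### 4.2. Properties in the frequency domain

Put $E_n^\infty(f)=\inf_{g\in\mathscr Q_n}\|\hat f-\hat g\|_{H_\infty}$. For dead-time systems, the lower bound below is the Hankel singular value asymptotics of [11]. The upper bound shows that it is attained asymptotically, constant included.

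**Theorem 4.** *If $f\in\mathscr D_r$ has one delay, then $E_n^\infty(f)\sim|J|(\vartheta/\pi n)^r$. Hence $E_n(f)/E_n^\infty(f)\to K_r$.*

*Proof.* For the upper bound, use Lemma 3 with $\tilde w=(1-\varphi(\xi))(i\xi)^{-r}$. Here $\varphi\in C_c^\infty(-1,1)$ is even, $0\le\varphi\le1$, and $\varphi=1$ on $[-1+\eta,1-\eta]$. This $w$ is admissible and $|\tilde w|\le(1-\eta)^{-r}$.

For the lower bound, repeat the proof of Lemma 5 with $L=\vartheta$. Replace the splines by the combinations of $\sin(\pi k\tau/\vartheta)$ on $[0,\vartheta]$, for $1\le k\le n'=n+m+2r+1$, which vanish to order $r$ at both ends and satisfy the same moment conditions. They form a space of dimension at least $n+1$, and $\|\sigma^{(r)}\|_{L^2}\le(\pi n'/\vartheta)^r\|\sigma\|_{L^2}$. By (10) and Young's inequality, the output on $[\vartheta,2\vartheta]$ has $L^2$ norm at least $(|J|-\eta)\|\sigma\|_{L^2}$. Thus $E_n^\infty(f)\ge(|J|-\eta)(\vartheta/\pi n')^r$. ∎

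## 5. Application to control of time-delay systems

Consider the feedback loop of [8], with a plant $p$ and a compensator $c$ in the quotient field of $\mathscr A$. In the formulas below, products of systems are convolutions. Put
$$S=\frac1{1+pc},\qquad H(p,c)=S\begin{bmatrix}c&-pc\\ pc&p\end{bmatrix}.$$
The compensator is stabilizing if $H(p,c)$ has its entries in $\mathscr A$. The norm of such a matrix is its largest row sum of norms. Let
$$\mathcal E_n=\inf\|H(p,c')-H(p,c)\|,$$
where $c'$ ranges over all stabilizing proper rational compensators of degree at most $n$. These may be unstable and need not have the structure of $c$.

**Theorem 5.** *Let $c$ stabilize $p$, and let the plant be strictly proper in the sense that $pS$ and $pcS$ belong to $L^1$. Assume $c=c_0+f$, where $\hat c_0$ is proper and rational, $f\in\mathscr D_r$ has one delay, and $r$ is odd. Then*
$$\mathcal E_n\sim K_r|J|\left(\frac\vartheta{\pi n}\right)^r .$$

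*Proof.* Let $n_0$ be the degree of $\hat c_0$.

*Upper bound.* Since $r$ is odd, $w_0$ is odd. Taking odd parts, we find admissible functions $w$ with $\int w=0$ and norm arbitrarily close to $K_r$. Take $c'=c_0+g_\Omega$, with $g_\Omega$ from Lemma 3, and put $\varepsilon=g_\Omega-f$. Then
$$H(p,c')-H(p,c)=\frac{\varepsilon}{1+pS\varepsilon}\begin{bmatrix}S^2&-S\,(pS)\\ S\,(pS)&-(pS)^2\end{bmatrix}.$$
For large $\Omega$ the denominator is invertible in $\mathscr A$, so $c'$ is stabilizing. The matrix equals $\operatorname{diag}(\delta_0,0)$ plus a matrix with entries in $L^1$. By Lemma 3 and (3), $\|k*\varepsilon\|=o(\Omega^{-r})$ for every $k\in L^1$. The closed-loop error is therefore $(|J|\,\|w\|+o(1))\Omega^{-r}$, and we conclude as for (8).

*Lower bound.* Let $c_n$ be stabilizing, of degree at most $n$, with $H(p,c_n)\to H(p,c)$. Put $S_n=1/(1+pc_n)$, so that $S_n\to S$ in $\mathscr A$. The upper left entry of the difference is
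$$\Delta_n=(c_n-c_0-f)\,S\,S_n. \tag{22}$$
Choose $a>0$ such that $\hat S$ has no zero on the line $\operatorname{Re}s=a$. This excludes only countably many values. By Wiener's lemma, $e^{-at}(S*S_n)$ has, for large $n$, a convolution inverse $\delta_0+k+o(1)$ among the measures on $\mathbb R$, with a fixed $k\in L^1(\mathbb R)$.

By (22), the rational function $(\hat c_n-\hat c_0)(a+i\omega)$ is then bounded. On $t>0$, its inverse Fourier transform is a kernel $g_n\in\mathscr Q_{n+n_0}$, and
$$g_n-e^{-at}f=(\delta_0+k+o(1))*(e^{-at}\Delta_n). \tag{23}$$
The functions $e^{-at}(k*\nu)$ with $\|\nu\|\le1$ form a relatively compact subset of $L^1(\mathbb R_+)$, by the Riesz–Kolmogorov criterion. Lumped kernels are dense in this space [10]. So for each $\eta>0$ there is $n_1$ such that $E_{n_1}\le\eta$ on that set. Multiplying (23) by $e^{-at}$, we obtain
$$E_{n+n_0+n_1}(e^{-2at}f)\le(1+\eta+o(1))\|\Delta_n\|.$$
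The kernel $e^{-2at}f$ lies in $\mathscr D_r$ and has the single jump $e^{-2a\vartheta}J$. Apply Theorem 1 and let $\eta,a\to0$. ∎

Consider the example of [8], in which $\vartheta=1$ and
$$\hat p(s)=\frac{e^{-s}}{s-1},\qquad\hat c(s)=\frac{2e}{1+2\hat\theta_1(s)} .$$
The transforms of $pS$ and $pcS$ are $e^{-s}/(s+1)$ multiplied by $1+2\hat\theta_1$ and by $2e$, so both kernels are in $L^1$. Removing the feedthrough and the finitely many unstable modes gives $c=c_0+f$, with $e^{\alpha t}f\in L^1$ for some $\alpha>0$ [26].

The function $c_a=c-2e\,\delta_0$ satisfies $c_a=-4e\,\theta_1-2\,\theta_1*c_a$. It is therefore locally absolutely continuous on $(0,\infty)$, except for a jump $J=4e^2$ at $t=1$. For $t>1$ we have $f=-2\,\theta_1*f$, so $f'$ also has an exponential moment. Theorem 5 applies with $r=1$ and gives
$$\mathcal E_n\sim\frac{2e^2}{n}.$$
Reproducing this closed loop within a small $\varepsilon$ thus takes asymptotically $2e^2/\varepsilon$ compensator states, whatever the design method.

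## 6. Conclusion

In the convolution algebra, the asymptotic cost of a lumped approximation of a scalar distributed delay is determined by the jumps of its kernel. For one delay it is given by the Favard constant, it is approached arbitrarily closely with equally spaced poles, and for real kernels neither nonlinearity nor time variation reduces it, provided the state depends continuously on the input.

For several delays we have proved that the limit exists, but we have only bounded its value. The compression of Lemma 7 also uses complex coefficients. For real kernels and real approximations, the bounds (8) and (9) remain valid, while the existence of the limit with several delays is left open, as is the multivariable case.
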